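# The optimal trade-off between convergence time and sampling in distributed optimization with communication delays and external disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how convergence time can be traded against the number of samples when integrator agents minimize a sum of smooth strongly convex costs over a strongly connected digraph. The links have bounded time-varying delays, and the disturbances contain $\nu\ge2$ known frequencies. The agents measure only local gradients and relative states, both at sampling instants with a positive dwell time. Let $\kappa$ be the condition number. For almost every frequency vector, we find the exponents $(a,b)$ for which, as $\kappa\to\infty$, some deterministic protocol halves the error every $\kappa^a$ samples and $\kappa^b$ time units, uniformly in the dimension. Up to its boundary, this set is an explicit polygon. Up to factors $\kappa^{o(1)}$, the shortest halving time is $\kappa^{(\nu+1)/(\nu+3)}$, whereas the smallest number of samples, $\kappa^{1/2}$, requires halving time $\kappa^{\nu/2}$. The lower bound covers nonlinear, centralized and self-triggered protocols. An internal-model protocol with a preassigned sampling schedule matches it.

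**Keywords:** distributed optimization, internal model principle, aperiodic sampling, directed network, oracle complexity.

## 1 Introduction

In distributed optimization, a group of agents must agree on the minimizer of a sum of private costs. When the agents are physical systems, they exchange sampled and delayed data, and they are exposed to disturbances. Sampled communication was studied in [2], and disturbance rejection by an internal model in [3]. Xu, Yu, Huang and Jiang [1] combined disturbances with delays or aperiodic sampling on weight-balanced digraphs and gave sufficient conditions for convergence. Their motivation for sampling is to reduce communication. This raises the question of how few samples can suffice, and at what cost in speed.

Without disturbances, the answer is classical. For costs with condition number $\kappa$, the optimal number of gradient samples per halving of the error has order $\sqrt\kappa$ [4, 5], and there are matching results for networks [6]. The samples can be taken one after another, so time and sampling do not compete.

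With disturbances, the closest results concern internal-model methods for time-varying optimization [7]. For quadratic costs and linear time-invariant algorithms, the rate bound $((\sqrt\kappa-1)/(\sqrt\kappa+1))^{1/r}$ was obtained in [8] for polynomial models of order $r$. A bound for minimal-order algorithms with general models was given in [9]. Algorithms for nonquadratic costs were synthesized in [10]. These works fix both the sampling grid and the class of algorithms.

Here both are free. The contributions are as follows.

1. For almost every vector of $\nu\ge2$ frequencies, we determine the whole trade-off between samples and time, at the level of exponents of $\kappa$. The result concerns deterministic protocols with sampled gradients and dimension-free guarantees. No such protocol has order $\sqrt\kappa$ in both resources.
2. We construct a protocol that attains every interior point on any strongly connected digraph with bounded delays. Weight balance and smallness of the delays are not needed.
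3. We prove the converse for arbitrary self-triggered sampling. Thus neither centralization nor adaptive sampling improves the exponents.

Several tools are borrowed. The protocol uses weighted convexity inequalities, as in Nesterov's method and Zames–Falb analysis [5, 12]. The converse uses a resisting oracle [4], convex interpolation [11], and a volume argument modelled on the parabolic Aleksandrov–Bakelman principle [13].

Section 2 states the problem. Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 concludes.

**Notations.** The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $\kappa$ and of the dimension. We write $A\lessapprox B$ if $A\lesssim\kappa^\eta B$ for every $\eta>0$, and $A\approx B$ if $A\lessapprox B\lessapprox A$.

## 2 Preliminaries

### 2.1 Graph theory

Let $\mathcal G$ be a digraph on $\{1,\dots,N\}$, and let $\mathcal N_i$ be the set of in-neighbors of node $i$. If $\mathcal G$ is strongly connected, it has one spanning tree directed towards node 1 and another directed away from it. When link delays are at most $\bar\tau$, these trees deliver the average of $N$ local vectors to every node within time $2N\bar\tau$, using $2(N-1)$ messages.

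### 2.2 Definitions and lemmas

For a unit vector $\omega\in\mathbb R^\nu$, put $v^\perp=v-\langle v,\omega\rangle\omega$. For linearly independent $p_1,\dots,p_k\in\mathbb Z^\nu$ with $k<\nu$, define
$$H_i=\|p_1\wedge\dots\wedge p_i\|,\qquad \Delta_i=\|p_1^\perp\wedge\dots\wedge p_i^\perp\|,\qquad \mathcal H=H_k^{\nu-k+1}\prod_{i<k}H_i^2 .$$

**Lemma 1.** (See [14].) *For $s>1$, the series $\sum\mathcal H^{-s}$ converges. The sum runs over all flags of primitive sublattices of $\mathbb Z^\nu$ of ranks $1,\dots,k$, and $H_i$ are their covolumes.*

This series is the anticanonical height zeta function of the flag variety.

**Lemma 2.** *For almost every unit vector $\omega$ and every $\eta>0$, there is $c>0$ such that all tuples as above satisfy*
$$H_k\Delta_k^{\nu-k}\prod_{i<k}H_i\Delta_i\ge c\,\mathcal H^{-\eta}.\tag{1}$$

*Proof.* Let $\rho_i$ be the distance from $\omega$ to the span of $p_1,\dots,p_i$. Since $\Delta_i=H_i\rho_i$, the left side equals $\mathcal H\vartheta$, where $\vartheta=\rho_1\cdots\rho_{k-1}\rho_k^{\nu-k}$. For given spans, $\mathcal H$ is smallest for the primitive flag, so it suffices to treat primitive flags.

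In an orthonormal basis adapted to the flag, $\rho_i\ge|\omega_{i+1}|$ and $\rho_k=\|(\omega_{k+1},\dots,\omega_\nu)\|$. Hence, for $0<\beta<1$, the spherical mean of $\vartheta^{-\beta}$ is finite, and it is the same for all flags. By Lemma 1, $\sum\mathcal H^{-1/\beta}\vartheta^{-\beta}<\infty$ almost everywhere. Thus $\vartheta\ge c\mathcal H^{-1/\beta^2}$. Let $\beta\to1$ along a sequence. ∎

### 2.3 Problem formulation

As in [1], the agents obey
$$\dot x_i=u_i+d_i,\qquad x_i\in\mathbb R^n,\quad i=1,\dots,N,$$
with disturbances generated by a neutrally stable exosystem:
$$d_i(t)=d_{i0}+\sum_{j=1}^\nu\big(d_{ij}\cos2\pi\omega_jt+d'_{ij}\sin2\pi\omega_jt\big).$$
The vector amplitudes are unknown. We choose the time unit so that $\|\omega\|=1$. The goal is to reach the minimizer $x^*$ of $f=N^{-1}\sum_if_i$.

**Assumption 1.** $\mathcal G$ is strongly connected, and the time-varying link delays are at most $\bar\tau$.

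**Assumption 2.** Each $f_i$ is $m$-strongly convex with $L$-Lipschitz gradient. We put $\kappa=L/m$.

**Assumption 3.** We have $\nu\ge2$, the entries of $\omega$ are rationally independent, and $\omega$ satisfies the conclusion of Lemma 2.

Assumption 3 holds for almost every $\omega$.

At common sampling instants with $t_{k+1}-t_k\ge T_{\min}>0$, agent $i$ measures
$$\nabla f_i(x_i(t_k)),\qquad x_i(t_k)-x_j(t_k),\quad j\in\mathcal N_i .$$
Nothing else is measured. A *protocol* is any deterministic causal rule that chooses the inputs, the messages and the sampling instants. The agents share a clock and know $\mathcal G,\omega,m,L,T_{\min},\bar\tau$. Let
$$R=\max_i\Big(\|x_i(0)-x^*\|+\sup_t\|d_i(t)\|\Big).$$

**Definition 1.** A pair $(Q,T)$ is *achievable* if there is a constant $C$ such that, in every dimension $n$, some protocol guarantees
$$\#\{k:t_k\le t\}\le Qt/T+C,\qquad \max_i\|x_i(t)-x^*\|\le CR\,2^{-t/T}\tag{2}$$
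for all $t\ge0$ and all admissible costs, initial states and disturbances. The constant $C$ may depend on $\kappa$, but not on $n$.

Thus $T$ is the halving time and $Q$ is the number of sampling instants per halving.

**Remark 1.** The measured quantities are those used in [1], where absolute states are not used either. There are two differences. The gradient is read continuously in [1] and is sampled here, and we impose no upper bound on the sampling intervals.

## 3 Main results

Put $c_0=0$ and
$$c_k=\sum_{i=1}^k\frac{(k-i+1)\,2^{i-1}}{\nu-i},\qquad 1\le k<\nu .$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Fix $\mathcal G,\omega,T_{\min},\bar\tau$ and $0<a\le b$, and consider the inequalities*
$$a\ge\Big(1+\frac k2\Big)(1-a)-c_k\Big(b-\frac{\nu+1}2(1-a)\Big),\qquad k=0,\dots,\nu-1.\tag{3}$$

*(i) If all of them hold strictly, then $(\kappa^a,\kappa^b)$ is achievable for all large $\kappa$, with sampling instants fixed in advance.*

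*(ii) If one of them fails, then $(\kappa^a,\kappa^b)$ is not achievable for any sufficiently large $\kappa$. This remains true for a central controller that receives all samples without delay.*

The dwell time allows only $O(T)$ samples in time $T$, which is why we take $a\le b$.

We first introduce the scales used in both parts. Define
$$\Xi(q)=\max_{0\le k<\nu}\Big\{\Big(1+\frac k2\Big)q-c_k\Big(b-\frac{\nu+1}2q\Big)\Big\},\qquad q_*=\frac{2b}{\nu+1}.$$
This function is continuous and strictly increasing, with $\Xi(0)=0$ and $\Xi(q_*)=b$. Condition (3) reads $a\ge\Xi(1-a)$.

For fixed $q\in(0,q_*)$, set $T=\kappa^b$, $\varepsilon=\kappa^{-q}$, $\varrho=\varepsilon^{-(\nu+1)/2}/T$, and
$$\lambda_0=\varepsilon^{-1/2},\qquad \lambda_i=\lambda_{i-1}\varrho^{2^{i-1}/(\nu-i)},\quad 1\le i<\nu .$$
Then $T,\lambda_0,\lambda_1,\dots$ are powers of $\kappa$ with strictly decreasing exponents. Let $K$ be the largest index with $\lambda_K>1$, and put
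$$M=\varepsilon^{-1}\lambda_1\cdots\lambda_K=\kappa^{\Xi(q)} .$$
The near-periods of the disturbance are described by the lattice
$$\Lambda=\{p^\perp+T^{-1}\langle p,\omega\rangle\omega:\ p\in\mathbb Z^\nu\},$$
which has covolume $1/T$. A point $v\in\Lambda$ represents the time lag $T\langle v,\omega\rangle$, over which the phase $t\omega$ changes by $-v^\perp$ modulo $\mathbb Z^\nu$. For points of $\Lambda$, the symbols $H_i,\Delta_i$ refer to the underlying integer vectors.

For positive numbers $l_0=\lambda_0,l_1,l_2,\dots$, define
$$B_i=\frac{l_i}{l_{i-1}^2},\qquad D_i=B_1\cdots B_i,\qquad \Psi_k(l)=\frac{TD_k^{\nu-k+1}}{l_k}\prod_{1\le i<k}\frac{TD_i^2}{l_i},$$
with $D_0=\Delta_0=1$. If
$$\Delta_i\lessapprox D_i,\qquad H_i\lessapprox TD_i/l_i\qquad(1\le i\le k),\tag{4}$$
then the left side of (1) is $\lessapprox\Psi_k(l)$. In the monomial $\Psi_k$, the exponent of $l_k$ is $\nu-k>0$. The exponent of $l_j$, $1\le j<k$, is $-(\nu+k-2j-2)<0$.

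Moreover, $\Psi_k=R_1\cdots R_k$, where $R_i=TD_{i-1}B_i^{\nu-i}/l_{i-1}^2$. These factors satisfy
$$R_1=\frac{Tl_1^{\nu-1}}{l_0^{2\nu}},\qquad \frac{R_{i+1}}{R_i}=\Big(\frac{l_{i+1}}{l_i}\Big)^{\nu-i-1}\Big(\frac{l_i}{l_{i-1}}\Big)^{-2(\nu-i)} .$$
The definition of $\lambda_i$ therefore gives
$$R_k(\lambda)=\Psi_k(\lambda)=1,\qquad 1\le k<\nu.\tag{5}$$

### 3.1 Optimization protocol with aperiodic sampling and communication delays

The protocol forms momentum from samples taken several near-periods earlier. The next lemma supplies lags whose phase errors nearly cancel and which generate a sparse lattice.

**Lemma 3.** *For large $\kappa$, there are independent $h_1,\dots,h_{K+1}\in\Lambda$ and positive weights $w_i$ with sum $1$ such that $\langle h_i,\omega\rangle>0$, $\|h_i\|\to0$ as $\kappa\to\infty$, and*
$$\Big\|\sum_iw_ih_i\Big\|+\sum_iw_i\|h_i\|^2\lessapprox\varepsilon .$$
*The lattice $\Gamma$ that they generate has covolume $\approx1/M$ in its span.*

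*Proof.* Take $l=\lambda$. We construct a basis $v_1,\dots,v_\nu$ of $\Lambda$ inductively. Let $v_i^*$ be the projection of $v_i$, along the span of $v_1,\dots,v_{i-1}$, onto the orthogonal complement of $v_1^\perp,\dots,v_{i-1}^\perp$. Put $\tau_i=\langle v_i^*,\omega\rangle$ and $\beta_i=\|(v_i^*)^\perp\|$. We claim that one can arrange
$$\tau_i\approx\lambda_{i-1}^{-2},\qquad\beta_i\approx B_i\qquad(i<\nu).\tag{6}$$

At step $i$, the projected lattice has covolume $1/(T\Delta_{i-1})\approx1/(TD_{i-1})$. By Minkowski's theorem and (5), it has a primitive vector $v_i^*$ with $0\le\tau_i\le\lambda_{i-1}^{-2}$ and $\beta_i\lessapprox B_i$. Let $v_i$ be a preimage. We have
$$\Delta_i=\beta_1\cdots\beta_i,\qquad H_i^2=\Delta_i^2+T^2\sum_{j\le i}\tau_j^2\prod_{s\le i,\ s\ne j}\beta_s^2,$$
so (4) holds with $k=i$. By (1) and (5), every bound in (4) is attained up to $\approx$. In particular, $\beta_i\approx B_i$. In the formula for $H_i^2$, all terms except the one with $j=i$ are smaller than $(TD_i/\lambda_i)^2$ by a power of $\kappa$. Hence $\tau_i\approx B_i/\lambda_i$, which proves (6).

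At the last step, $\beta_\nu=0$, and (5) gives $\tau_\nu\approx1/(TD_{\nu-1})=\lambda_{\nu-2}^{-2}$. Replace $v_\nu$ by an integer multiple so that $\tau_\nu\approx\lambda_{\nu-1}^{-2}$. Now $\|v_j^*\|\approx B_j$ for $j\le K$, and $\|v_{K+1}^*\|\approx\tau_{K+1}\approx\lambda_K^{-2}$.

For $i\le K+1$, add integer multiples of $v_{i-1},\dots,v_1$ to $v_i$, in this order, to obtain
$$h_i=v_i^*-\sum_{j<i}\gamma_{ij}v_j^*,\qquad \gamma_{i,i-1}\in\frac{\tau_i}{2\tau_{i-1}}+[0,1),\qquad \gamma_{ij}\in[0,1)\quad(j<i-1).$$
Then $\langle h_i,\omega\rangle\ge\tau_i/2-\sum_{j<i}\tau_j>0$ and $\|h_i\|\lessapprox1/\lambda_{i-1}\to0$.

Put $w_{K+1}=\varepsilon\lambda_K^2$ and $w_j=\sum_{i>j}w_i\gamma_{ij}$ for $j\le K$. Downward induction gives $w_j\approx\varepsilon\lambda_{j-1}^2$, and
$$\sum_iw_ih_i=w_{K+1}v_{K+1}^* .$$
Both moment bounds follow. Since $\sum_iw_i\approx1$, we may normalize the weights.

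The covolume of $\Gamma$ lies between $\beta_1\cdots\beta_K\tau_{K+1}$ and $\prod_{j\le K+1}\|v_j^*\|$. Both are $\approx D_K\lambda_K^{-2}=1/M$. ∎

Define
$$\Phi(\xi)=\nu^{-1/2}(\cos2\pi\xi_j,\sin2\pi\xi_j)_{j\le\nu},\qquad \phi(t)=\Phi(t\omega).$$
These are unit vectors in $\mathbb R^{2\nu}$. With $z_i=\int_0^tu_i$, we have $x_i-x^*=z_i+\theta_i$, where $\theta_i$ is an unknown linear function of $(1,t,\phi(t))$.

*Start-up.* Relative measurements at $2\nu+2$ suitable instants determine $\theta_i-\theta_j$ on every edge. After these differences have been distributed, agent $i$ steers to $z_i=z+\theta_1-\theta_i$, where $z$ is a common command. From then on, all agents have the same state $x$, and
$$x-x^*=z+\theta,\qquad\theta=\theta_1 .$$
The average of their gradient samples is $\nabla f(x)$.

*One pass.* Let $\chi:\mathbb R^\nu\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $\|v\|<r$. The constant $r\le1$ is chosen below. A pass centered at time $\sigma$ samples at
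$$t_v=\sigma+T\langle v,\omega\rangle,\qquad v\in X=\{v\in\Gamma:\chi(v)>0\}.$$
By Lemma 3, $|X|\approx\sum_X\chi(v)\approx M$. No nonzero integer vector is parallel to $\omega$. Hence, for small $r$, these instants are more than $T_{\min}+2N\bar\tau+1$ apart. Each averaged gradient $g_v$ thus reaches all agents in time to steer $z$ linearly to its next value.

Write $\theta(t)=\Theta\,(1,(t-\sigma)/T,\phi(t))$. Then $\theta(t_v)=\Theta\varphi(v)$, where
$$\varphi(v)=\big(1,\langle v,\omega\rangle,\Phi(\sigma\omega-v^\perp)\big).$$
By Taylor's formula and Lemma 3, there is $\delta\approx\varepsilon$ such that, for all $v$ and $\sigma$,
$$\Big|\sum_iw_i\chi(v\pm h_i)-\chi(v)\Big|\le\delta,\qquad\Big\|\sum_iw_i(\chi\varphi)(v-h_i)-(\chi\varphi)(v)\Big\|\le\delta.\tag{7}$$
For $v\in X$, put
$$\alpha_v=\chi(v)+2\delta,\qquad \psi_v=\alpha_v\varphi(v)-\sum_iw_i(\chi\varphi)(v-h_i),$$
so that $\|\psi_v\|\le5\delta$. Starting from $\hat\Theta=0$, process $X$ in time order by the rule
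$$\begin{aligned}
\alpha_vz(t_v)&=\sum_iw_i\chi(v-h_i)\hat z_{v-h_i}-\hat\Theta\psi_v,\\
\hat z_v&=z(t_v)-g_v/L,\\
\hat\Theta^+&=\hat\Theta+\frac{\chi(v)}{25L\delta^2}\,g_v\psi_v^{\mathsf T}.
\end{aligned}\tag{8}$$
Terms with $v-h_i\notin X$ vanish.

**Remark 2.** In the first line of (8), the sum is a deliberately delayed momentum term, and $\hat\Theta\psi_v$ is an internal-model correction for its phase mismatch. The second line is a gradient step. The third updates the internal model.

*Proof of Theorem 1(i).* Decrease $a$ and $b$ by the same small amount, keeping (3) strict. It then suffices to halve the error in cycles of length $(6\nu+9)T$ with at most $\kappa^a$ samples each.

Let $q_0\in(0,q_*]$ solve $\Xi(q_0)=a$. Strictness of (3) gives $q_0>1-a$. Choose $q<q_0$ so close to $q_0$ that
$$1-q<\Xi(q)<a.\tag{9}$$

Consider one pass. Put $\bar f(y)=f(x^*+y)-f(x^*)$, $e_v=x(t_v)-x^*$, $y_v=e_v-g_v/L$ and $E=\Theta-\hat\Theta$. By (8),
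$$\alpha_ve_v=\sum_iw_i\chi(v-h_i)y_{v-h_i}+E\psi_v .\tag{10}$$
Apply $\bar f(e_v)\le\bar f(y)+\langle g_v,e_v-y\rangle$ at $y=y_{v-h_i}$ with weight $w_i\chi(v-h_i)$. Apply it at $y=0$ with the remaining part of $\alpha_v$, which is positive by (7). Since $\bar f(y_v)\le\bar f(e_v)-\|g_v\|^2/(2L)$, we get
$$\alpha_v\bar f(y_v)-\sum_iw_i\chi(v-h_i)\bar f(y_{v-h_i})\le\langle g_v,E\psi_v\rangle-\frac{\chi(v)}{2L}\|g_v\|^2 .$$
After multiplication by $\chi(v)$, the right side is at most $\frac{25}2L\delta^2(\|E\|^2-\|E^+\|^2)$. Sum over $v$. By (7), the coefficient of $\bar f(y_v)$ on the left is at least $\delta\chi(v)$. Strong convexity and (9) yield
$$\frac{\sum_X\chi(v)\|y_v\|^2}{\sum_X\chi(v)}\le\frac{25\kappa\delta}{\sum_X\chi(v)}\|\Theta\|^2=o(1)\|\Theta\|^2 .$$
We have $y_v=\hat z_v+\Theta\varphi(v)$ and $\|\varphi(v)-\varphi(0)\|\le7r$. Hence the $\chi$-weighted mean of $-\hat z_v$ estimates $\theta(\sigma)$ with error at most $(7r+o(1))\|\Theta\|$.

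Fix phases $\xi_1,\dots,\xi_{2\nu+1}$ with affinely independent images under $\Phi$, and put $\xi_{2\nu+2}=\xi_1$. The vectors $(1,3j,\Phi(\xi_j))$ form a basis of $\mathbb R^{2\nu+2}$. The flow $t\omega$ is minimal on the torus. Thus, in a cycle starting at time $s$, we can choose centers $\sigma_j=s+3jT+O(1)$ with $\sigma_j\omega$ in a fixed small neighborhood of $\xi_j$.

These $2\nu+2$ passes estimate the coefficients of $\theta$, in the basis $(1,(t-s)/T,\phi(t))$, with relative error at most $C_1(r+o(1))$. Here $C_1$ is independent of $r$, $s$ and $\kappa$. Passing to the basis of the next cycle only changes $C_1$. Fix $r$ small enough that the relative error is at most $1/2$ for large $\kappa$.

At the end of the cycle, replace $(z,\theta)$ by $(z+\hat\theta,\theta-\hat\theta)$, where $\hat\theta$ is the estimate, and repeat. The norm of the unknown coefficients is halved in each cycle. By (8), (10) and $\|g_v\|\le L\|e_v\|$, all sampled errors in a cycle are bounded by a constant times that norm. The constant may depend on $\kappa$ but not on $n$. Linear interpolation of $z$ gives the same geometric decay between samples, and the errors during start-up are at most a constant times $R$.

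Each cycle uses $\approx\kappa^{\Xi(q)}$ samples, which is less than $\kappa^a$ by (9). ∎

### 3.2 Lower bound for self-triggered sampling

The first lemma says that lags with nearly cancelling phase errors must spread in several directions.

**Lemma 4.** *Let $v$ be a finitely supported random point of $\Lambda$ with $\langle v,\omega\rangle>0$ and $\|\mathbb Ev\|+\mathbb E\|v\|^2\lesssim\varepsilon$. Then the unit ball of the norm*
$$\|w\|_*=\|w\|+\varepsilon^{-1}\mathbb E|\langle w,v\rangle|,\qquad w\perp\omega,$$
*has $(\nu-1)$-dimensional volume $\lessapprox1/(\varepsilon M)$.*

*Proof.* By John's theorem, there are an orthonormal basis $e_1,\dots,e_{\nu-1}$ of the hyperplane orthogonal to $\omega$ and numbers $l_1\ge\dots\ge l_{\nu-1}$ such that $\|w\|_*^2$ is comparable to $\sum_jl_j^2\langle w,e_j\rangle^2$. They satisfy $1\lesssim l_j\lesssim l_0=\varepsilon^{-1/2}$. It suffices to prove $l_k\gtrapprox\lambda_k$ for $k\le K$. We use induction on $k$.

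Let $W$ be an $i$-dimensional space spanned by values of $v$, with $1\le i<k$. Let $u$ be the normalized projection of $\omega$ onto $W$. Choose a unit vector $w$ in the span of $e_1,\dots,e_i$ that is orthogonal to $\{y\in W:\langle y,u\rangle=0\}$. Every value $v\in W$ satisfies $|\langle w,v\rangle|\le\langle u,v\rangle$, because $\langle v,\omega\rangle>0$. Therefore
$$\varepsilon l_i\lesssim\varepsilon+\mathbb E\langle u,v\rangle+2\,\mathbb E\big[\|v\|;\,v\notin W\big]\lesssim\varepsilon+\sqrt{\varepsilon\,\mathbb P(v\notin W)} .$$
By induction, $l_i\to\infty$. Hence $\mathbb P(v\notin W)\gtrsim\varepsilon l_i^2$. This also holds for $i=0$.

The nonnegative variable $\langle v,\omega\rangle+\sum_j|\langle v,e_j\rangle|/l_j$ has mean $\lesssim\varepsilon$. By Markov's inequality, we can successively choose independent values $v_1,\dots,v_k$ such that
$$\langle v_i,\omega\rangle\lesssim l_{i-1}^{-2},\qquad|\langle v_i,e_j\rangle|\lesssim l_j\,l_{i-1}^{-2}.$$
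Expanding the minors and using $l_i\lesssim T$ gives (4). Thus (1) implies $\Psi_k(l)\gtrapprox1=\Psi_k(\lambda)$. The signs of the exponents in $\Psi_k$ and the induction hypothesis give $l_k\gtrapprox\lambda_k$. ∎

Let $\mathbb B$ be the unit ball of $\mathbb R^{2\nu}$ with normalized volume. Let $\mathcal A$ be the set of affine functions that map $\mathbb B$ into $[0,1]$.

**Lemma 5.** *Let $a<\Xi(q)$, and let $\kappa$ be large. Let $t_1<\dots<t_J$ be $T_{\min}$-separated instants in an interval of length $2T$, with $J\le3\kappa^a$. Put $\phi_j=\phi(t_j)$. Then there are $A_1,\dots,A_{J+1}\in\mathcal A$ with*
$$A_j(\phi_j)\ge A_k(\phi_j)+\varepsilon/24\qquad(j<k).$$

*Proof.* On $\mathbb B$, put $U_0=0$ and
$$U_k(u)=\min\{U_{k-1}(u),\ \alpha_k-\langle u,\phi_k\rangle\},$$
where $\alpha_k$ is chosen so that $\int(U_{k-1}-U_k)=1/J$. Each $U_k$ is nonpositive and $1$-Lipschitz, with mean at least $-1$. Hence $-4\le\alpha_k\le1$.

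Fix $k$. Let $Z\subset\mathbb B$ be the convex set on which the second term attains the minimum, and let $\bar u$ be its centroid. For $j<k$, put $\zeta_j=\phi_j-\phi_k$ and $\ell_j(u)=\alpha_j-\alpha_k-\langle u,\zeta_j\rangle$. On $Z$ we have $\ell_j\ge U_{k-1}-U_k\ge0$. Consequently,
$$\ell_j(\bar u)\ge\frac1{J|Z|},\qquad\frac1{|Z|}\int_Z|\langle u-\bar u,\zeta_j\rangle|\,du\le2\ell_j(\bar u).\tag{11}$$

We claim that every random index $j<k$ satisfies
$$\mathbb E\Big[\ell_j(\bar u)+\frac{t_k-t_j}T+\|\zeta_j\|^2\Big]+\|\mathbb E\zeta_j\|\ge\varepsilon.\tag{12}$$
Suppose not. By (11) and Markov's inequality, the set
$$Z'=\{u\in\mathbb B:\ \mathbb E|\langle u-\bar u,\zeta_j\rangle|\le4\varepsilon\}$$
has volume at least $|Z|/2\ge1/(2J\varepsilon)$.

Put $s=t_k-t_j$. Among integer vectors with $\langle p,\omega\rangle>0$, let $p$ be nearest to $s\omega$, and put $\xi=p-s\omega$. If $\operatorname{dist}(s\omega,\mathbb Z^\nu)<T_{\min}$, the sign restriction is inactive. Otherwise $\|\zeta_j\|\gtrsim1$ and $\|\xi\|\lesssim1$. In both cases,
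$$\|\xi\|\lesssim\|\zeta_j\|,\qquad\langle p,\omega\rangle\lesssim s,\qquad\zeta_j=G\xi+O(\|\xi\|^2),$$
where $G=\Phi'(t_k\omega)$ is a fixed multiple of an isometry.

Since $p^\perp=\xi^\perp$, the point $v\in\Lambda$ corresponding to $p$ satisfies the hypotheses of Lemma 4. If $u$ and $u+Gw$ both lie in $Z'$, with $w\perp\omega$, then $\|w\|_*\lesssim1$. Fubini's theorem and Lemma 4 give $|Z'|\lessapprox1/(\varepsilon M)$. Hence $J\gtrapprox M$, contrary to $a<\Xi(q)$. This proves (12).

By the minimax theorem, there is $u'\in\mathbb B$ such that
$$\ell_j(\bar u)+(t_k-t_j)/T+\|\zeta_j\|^2-\langle u',\zeta_j\rangle\ge\varepsilon\qquad\text{for all }j<k .$$
Define
$$\tilde A_k(y)=\alpha_k-(t_k-t_1)/T+\langle\bar u+u'+2\phi_k,\ y-\phi_k\rangle .$$
Since $\|\zeta_j\|^2=-2\langle\phi_k,\zeta_j\rangle$, we have $\tilde A_j(\phi_j)\ge\tilde A_k(\phi_j)+\varepsilon$ for $j<k$. These functions map $\mathbb B$ into $[-14,9]$. Take $A_k=(\tilde A_k+15)/24$ and $A_{J+1}=0$. ∎

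We now construct the adversary. Rescale the costs so that $L=1$, and put $\mu=1/(\kappa-1)\le1$. A *record* is a finite family $(\phi_i,y_i,g_i,F_i)$ with unit vectors $\phi_i\in\mathbb R^{2\nu}$, vectors $y_i,g_i\in\mathbb R^n$, and numbers $F_i$. Put
$$P_j(y)=F_j+\langle g_j,y-y_j\rangle+\tfrac\mu2\|y-y_j\|^2 .$$
The record has *margin* $S$ if
$$F_i-P_j(y_i)\ge S(\phi_i)\|\phi_i-\phi_j\|^2\qquad\text{for all }i,j.$$
A positive margin leaves room for a disturbance that no sample has revealed.

**Lemma 6.** *Let a nonempty record have a convex, $1$-Lipschitz margin $S$ with $0\le S\le4$ on $\mathbb B$. Let $x\in\mathbb R^n$, $\|\phi\|=1$ and $\eta>0$. Let $S'\le S$ satisfy $S'(\phi)\le S(\phi)-\eta$, and let $e$ be a unit vector orthogonal to $x$ and to all $y_i,g_i$. Then there are a vector $c$ with $\|c\|^2\le588/\eta$ and an entry $(\phi,y^+,g^+,F^+)$ with*
$$y^++g^+=x+\langle c,\phi\rangle e,$$
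*such that adding this entry and replacing each $y_i$ by $y_i+\langle c,\phi_i\rangle e$ gives a record with margin $S'-\mu\|c\|^2$.*

*Proof.* Put
$$P=\max_j\big\{P_j+(S(\phi)-\eta)\|\phi-\phi_j\|^2\big\}.$$
Let $y$ minimize $P(y)+\frac12\|y-x\|^2$. Then $g=x-y=\sum_j\pi_j\nabla P_j(y)$ for a probability vector $\pi$ on the active indices. Both $y$ and $g$ are orthogonal to $e$. Put
$$v=\phi-\sum_j\pi_j\phi_j,\qquad V=\sum_j\pi_j\|\phi-\phi_j\|^2,$$
so that $\|v\|^2\le V\le4$.

Fix an old index $i$, and put $\zeta=\phi_i-\phi$. Averaging its margin inequalities with the weights $\pi_j$ gives
$$F_i-P(y)-\langle g,y_i-y\rangle-\tfrac\mu2\|y_i-y\|^2\ge S(\phi_i)\big(\|\zeta\|^2+2\langle\zeta,v\rangle+V\big)-(S(\phi)-\eta)V .\tag{13}$$
Take $u\in\partial S(\phi)$, so that $S(\phi_i)\ge S(\phi)+\langle u,\zeta\rangle$. The Lipschitz bound and $\|\zeta\|^2=-2\langle\phi,\zeta\rangle$ give
$$2S(\phi_i)\langle\zeta,v\rangle\ge2S(\phi)\langle\zeta,v\rangle+4\|v\|\langle\phi,\zeta\rangle .$$
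Thus the right side of (13) is at least
$$S(\phi_i)\|\zeta\|^2+\langle w,\zeta\rangle+\eta V,\qquad w=Vu+2S(\phi)v+4\|v\|\phi .$$
The vector $w$ does not depend on $i$, and $\|w\|\le14\sqrt V$.

Set $\gamma=\sqrt{\eta V/3}$ and $c=w/\gamma$, with $c=0$ if $V=0$. Define
$$g^+=g+\gamma e,\qquad y^+=y+(\langle c,\phi\rangle-\gamma)e,\qquad F^+=P(y)+\mu\gamma^2 .$$
There are three kinds of pairs to check.

- For two old entries, the gap decreases by $\frac\mu2\langle c,\phi_i-\phi_j\rangle^2$.
- For the new point and an old quadratic $P_j$, the gap is at least
$$(S(\phi)-\eta)\|\phi-\phi_j\|^2+\mu\gamma^2-\tfrac\mu2(\langle c,\phi-\phi_j\rangle-\gamma)^2\ge(S'(\phi)-\mu\|c\|^2)\|\phi-\phi_j\|^2 .$$
- For an old point and the new quadratic, the term $\langle w,\zeta\rangle$ cancels against $\gamma\langle c,\zeta\rangle$. The gap is at least
$$(S(\phi_i)-\mu\|c\|^2)\|\zeta\|^2+\eta V-(1+2\mu)\gamma^2,$$
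and $\eta V\ge(1+2\mu)\gamma^2$.

Each case gives the stated margin. ∎

*Proof of Theorem 1(ii).* Suppose that (2) holds for $(\kappa^a,T_0)$, where $T_0=\kappa^b$. Increase $b$ slightly, so that $a<b$ and (3) still fails. The new scale $T$ exceeds $T_0$. By the properties of $\Xi$, there is $q\in(0,q_*)$ with
$$a<\Xi(q),\qquad q<1-a .$$

Fix a horizon $t$, and take $n\ge2N(t/T_{\min}+1)+2\nu$. All agents will have the same cost, and their states will be $x_i=z_i+\Theta\phi(\cdot)$. The relative measurements $z_i-z_j$ then carry no information.

Start with $\Theta=0$ and the single entry $(\phi(0),0,0,0)$. We maintain the identity
$$y_j+g_j=z^{(j)}+\Theta\phi_j,\tag{14}$$
where $z^{(j)}$ is the integrated input at the $j$th gradient query, and $z^{(0)}=0$. To answer a query $z$ at phase $\phi$, apply Lemma 6 to $x=z+\Theta\phi$. Choose $e$ orthogonal to all queries so far and to all earlier choices of $e$. Return $g^+$, and add $ec^{\mathsf T}$ to $\Theta$. This preserves (14) and all earlier answers.

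The margins must be chosen without knowing future sampling instants. Divide the run into epochs, each ending after $\lceil2\kappa^a\rceil$ sampling instants or after time $2T_0$, whichever comes first. In the first epoch, let $t_1,t_2,\dots$ be the instants, and define
$$\mathcal A_0=\mathcal A,\qquad \Sigma_k=\sup_{A\in\mathcal A_k}A,\qquad\mathcal A_k=\{A\in\mathcal A_{k-1}:\ A(\phi(t_k))\le\Sigma_{k-1}(\phi(t_k))-\varepsilon/24\}.$$
This definition is causal. Apply Lemma 5 to the instants chosen so far. Induction on $k$ shows that $A_j\in\mathcal A_k$ for all $j>k$, so $\mathcal A_k$ is nonempty. Hence $\Sigma_k$ is convex and $1$-Lipschitz, with values in $[0,1]$ on $\mathbb B$.

For the $N$ queries at $t_k$, move $\Sigma$ linearly from $\Sigma_{k-1}$ to $\Sigma_k$ in $N$ equal steps. Use Lemma 6 with $\eta=\varepsilon/(24N)$ and
$$S=\Sigma+3-\mu\sum\|c\|^2,$$
where the sum runs over the earlier queries of the epoch. Over the whole epoch, $\mu\sum\|c\|^2\lesssim\kappa^{a+q-1}$, which is at most $1$ for large $\kappa$. Thus the margin starts at $4$ on $\mathbb B$ and stays at least $2$.

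Each later epoch repeats this construction with all vectors $y,g,x$ scaled by a further factor $2^{-1/2}$, and all values and margins by $2^{-1}$. If $I$ epochs have begun by time $t$, the final record has constant margin $4\cdot2^{-I}$, and $\mu\|\Theta\|^2\le2$.

Choose an isometry $E:\mathbb R^{2\nu}\to\mathbb R^n$ whose range is orthogonal to all vectors used so far. Put
$$\rho^2=8\cdot2^{-I}/\mu,\qquad\Theta_\pm=\Theta\pm\rho E,$$
and replace $y_j$ by $y_j\pm\rho E\phi_j$. For either sign, the resulting record has margin $0$. Hence $\max_jP_j$ is $\mu$-strongly convex and has subgradient $g_j$ at $y_j$. Its Moreau envelope
$$f_\pm(x)=\min_y\Big\{\max_jP_j(y)+\tfrac12\|x-y\|^2\Big\}$$
has $1$-Lipschitz gradient and strong convexity constant $\mu/(1+\mu)=1/\kappa$. By (14),
$$\nabla f_\pm(z^{(j)}+\Theta_\pm\phi_j)=g_j .$$

We have obtained two admissible instances, with disturbances $\Theta_\pm\dot\phi$, that give identical measurements up to time $t$. Since $g_0=0$, the agents start at the minimizer in both, and $R\lesssim\mu^{-1/2}$. Their errors at time $t$ are
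$$z_i(t)+\Theta_\pm(\phi(t)-\phi(0)).$$
For one of the signs, the error is at least $\rho\|\phi(t)-\phi(0)\|$.

The sampling bound in (2) gives $I\le t/T_0+C+1$. There are arbitrarily large $t$ with $\|\phi(t)-\phi(0)\|\ge1$. For these $t$, the error is at least $c'R\,2^{-t/(2T_0)}$, where $c'>0$ is independent of $t$ and $n$. This contradicts (2). ∎

**Corollary 1.** *Under Assumptions 1–3, the closure of the set of achievable exponents $0<a\le b$ has the following extreme points.*

*(i) The smallest time exponent is $b=(\nu+1)/(\nu+3)$, and it forces $a=b$.*

*(ii) The smallest sampling exponent is $a=1/2$, and the smallest time exponent compatible with it is $b=\nu/2$.*

*Proof.* By Theorem 1, the closure is given by (3) and $a\le b$. Inequality $k=\nu-1$ implies $b\ge(\nu+1)(1-a)/2$, which gives the bound in (i). Inequalities $k=0$ and $k=1$ read $a\ge1/2$ and $(3\nu-2)a+b\ge2\nu-1$, which give the bounds in (ii). The first point satisfies (3) by substitution. The second does so because $c_k\ge k/(\nu-1)$. ∎

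## 4 Numerical example

The table lists the exact regions given by Theorem 1. The conditions $1/2\le a\le b$ apply in every row.

| $\nu$ | Further inequalities | Vertices $(a,b)$ |
|---|---|---|
| 2 | $4a+b\ge3$ | $(\frac12,1)$, $(\frac35,\frac35)$ |
| 3 | $7a+b\ge5$, $\ 9a+3b\ge8$ | $(\frac12,\frac32)$, $(\frac7{12},\frac{11}{12})$, $(\frac23,\frac23)$ |
| 4 | $10a+b\ge7$, $\ 43a+10b\ge37$, $\ 21a+7b\ge20$ | $(\frac12,2)$, $(\frac{11}{19},\frac{23}{19})$, $(\frac{59}{91},\frac{83}{91})$, $(\frac57,\frac57)$ |

For two generic frequencies, the frontier is
$$Q^4T=\kappa^{3+o(1)},\qquad\kappa^{1/2}\le Q\le\kappa^{3/5}.$$
Along it, saving a factor $\kappa^s$ in samples costs a factor $\kappa^{4s}$ in time.

## 5 Conclusion

For almost every vector of at least two disturbance frequencies, convergence time and the number of gradient samples are competing resources. Their optimal exponents, over deterministic protocols with dimension-free guarantees, form the polygon (3). Protocol (8) attains its interior on every strongly connected digraph with bounded delays, and no self-triggered or centralized protocol reaches its exterior. The theorem does not cover randomized protocols, fixed dimension, measurement noise or exceptional frequency vectors, and it leaves the factors $\kappa^{o(1)}$ on the boundary undetermined.
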